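# A short proof of the maxiset theorem for μ-thresholding rules

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Autin's characterization of the maxisets of μ-thresholding rules under the Besov risk. Outside a single event of small probability, the set of coefficients kept by the rule lies in the middle of a chain of deterministic sets. This gives a two-sided bound on the risk, and its two sides are the two implications of the theorem. The argument also lowers the required threshold constant from $4\sqrt{p+1}$ to $\sqrt{2p+4}$. No smaller constant works for all rules and all regularities.

**Keywords** Besov risk · Maxiset · Oracle inequality · Thresholding rules · Weak Besov spaces

**Mathematics Subject Classification** Primary 62G05 · Secondary 62G20 · 65T60

## 1 Introduction

The maxiset of an estimator is the set of all functions that it recovers at a prescribed rate. Cohen et al. (2001) and Kerkyacharian and Picard (2000) described the maxiset of hard thresholding in terms of Besov and weak Besov spaces. Autin (2008a, Theorem 3.1) extended this description to the μ-thresholding rules, for which the decision to keep a coefficient may depend on many other coefficients. Related results for tree, block and combined rules are in Autin (2008b) and Autin et al. (2011, 2012, 2014).

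The only proof of the general theorem known to us is the original one. It handles the two implications separately. Each coefficient is classified according to the sizes of its observed and noiseless statistics, which produces eight sums. Four of these require their own deviation estimate.

In this paper, we compare sets of indices instead. The approximation error decreases with the set of kept indices, and the stochastic error increases with it. It is therefore enough to enclose this random set between deterministic ones. One chain of inclusions and one deviation estimate then give both implications at once, without any splitting of the sums into cases.

The tools are classical. Working on the event where all noise coordinates are small is an idea used by Donoho et al. (1995); see Rigollet and Hütter (2023, Chap. 2) for hard thresholding. Autin et al. (2010) obtain maxisets for model selection by comparing the risk with a deterministic quantity. The union bound, the Cauchy–Schwarz inequality and the passage from $\lambda$ to $4\lambda$ all occur in Autin (2008a). Our contribution is the reduction of the whole theorem to the chain (3.7) below, together with the sharp threshold constant that this reduction yields.

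Section 2 sets out the model and the rules. Section 3 contains the theorem and its complete proof, which relies on no earlier maxiset result. Section 4 is a complement on the threshold constant.

## 2 Model and estimators

### 2.1 Model

The setting is that of Autin (2008a). We observe
$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in[0,1],\quad 0<\varepsilon<1/2,$$
where $W$ is a Brownian motion. Fix $1\le p<\infty$. Signals $f$ are taken in $\mathbb L_2\cap\mathbb L_p$ and expanded as $f=\sum_i\beta_i\psi_i$ in a compactly supported wavelet basis. The indices are the pairs of integers $i=(j,k)$ with $j\ge-1$ and $-a<k<2^j$, for a fixed integer $a\ge1$. The observed coefficients are
$$y_i=\beta_i+\varepsilon\xi_i,$$
with $\xi_i$ independent $\mathcal N(0,1)$ variables. We put $c_p=\mathbb E|\xi_i|^p$. Errors are measured in the $\mathcal B^0_{p,p}$ norm,
$$\|f\|^p=\sum_i w_i|\beta_i|^p,\qquad w_{(j,k)}=2^{j(\frac p2-1)}.$$

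For $\lambda>0$, let $j_\lambda$ be the least integer with $2^{-j_\lambda}\le\lambda^2$, and let $I_\lambda$ be the set of indices with $j<j_\lambda$. This set is finite and shrinks as $\lambda$ grows. Level $j$ contains between $2^j$ and $2a2^j$ indices, and $2^{j_\lambda}<2\lambda^{-2}$. Summing geometric series gives
$$\#I_\lambda\le C\lambda^{-2},\qquad \sum_{i\in I_\lambda}w_i\le C\lambda^{-p}.\tag{2.1}$$
Throughout, $C$ stands for constants that may depend on $f$ and on the fixed parameters, but not on $\varepsilon$ or $\lambda$.

### 2.2 μ-thresholding rules and examples

For $\lambda>0$ and $i\in I_\lambda$, let $\mu_i(\lambda,x)\ge0$ be a function of the coordinates $(x_{i'})_{i'\in I_\lambda}$ of a sequence $x$, such that for all $x,x'$,
$$|\mu_i(\lambda,x)-\mu_i(\lambda,x')|\le\max_{i'\in I_\lambda}|x_{i'}-x'_{i'}|.\tag{2.2}$$
This is equivalent to condition (2.3) of Autin (2008a), which asks that the right side exceed a number $t$ whenever the left side does.

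**Definition 2.1** Let $m>0$ and $\lambda_\varepsilon=m\varepsilon\sqrt{\log(1/\varepsilon)}$. The associated *μ-thresholding rule* is
$$\hat f_\mu=\sum_{i\in\hat S}y_i\psi_i,\qquad \hat S=\{i\in I_{\lambda_\varepsilon}:\ \mu_i(\lambda_\varepsilon,y)>\lambda_\varepsilon\}.$$
We call the rule *monotone* if the $\mu_i$ decrease with $\lambda$, that is,
$$\mu_i(\lambda',x)\le\mu_i(\lambda,x)\qquad\text{for }\lambda\le\lambda'\text{ and }i\in I_{\lambda'}.\tag{2.3}$$

Hard thresholding is the case $\mu_i(\lambda,x)=|x_i|$. Block rules take a maximum or an $\ell_p$-mean of the $|x_{i'}|$ over the block containing $i$. The hard tree rule takes the maximum over $i$ and its descendants in $I_\lambda$.

## 3 Maxisets of μ-thresholding rules

For $s>0$, we write
$$q=\frac{2sp}{1+2s}\in(0,p),\qquad R_\varepsilon=\mathbb E\|\hat f_\mu-f\|^p.$$
The rates under study are $u(\lambda_\varepsilon)^q$, where $u:\mathbb R^+\to\mathbb R^+$ is continuous, increasing, and such that
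$$\varepsilon\le u(\lambda_\varepsilon)\qquad\text{for }0<\varepsilon<1/2.\tag{3.1}$$
In particular, $u(\lambda)>0$ for every $\lambda>0$.

### 3.1 Functional spaces

Put $\sigma(\lambda)=\lambda/\sqrt{\log(1/\lambda)}$ for $0<\lambda<1$. This function recovers the order of the noise level from the threshold. Indeed, for each fixed $c>0$ we have $\log(c\lambda_\varepsilon)/\log\varepsilon\to1$, so
$$\sigma(c\lambda_\varepsilon)/\varepsilon\longrightarrow cm\qquad(\varepsilon\to0).\tag{3.2}$$

**Definition 3.1** (Autin 2008a) For $\alpha>0$ and $0<r<p$,
$$\begin{aligned}
f\in\mathcal B^\alpha_{p,\infty}(u)&\iff \sup_{\lambda>0}\ u(\lambda)^{-2\alpha p}\sum_{i\notin I_\lambda}w_i|\beta_i|^p<\infty,\\
f\in W_{\mu,u}(r,p)&\iff \sup_{\lambda>0}\ u(\lambda)^{r-p}\sum_{i\in I_\lambda}w_i|\beta_i|^p\,\mathbf 1\{\mu_i(\lambda,\beta)\le\lambda/2\}<\infty,\\
f\in W^*_{\mu,u}(r,p)&\iff \sup_{0<\lambda\le1/2}u(\lambda)^{r-p}\sigma(\lambda)^p\sum_{i\in I_\lambda}w_i\,\mathbf 1\{\mu_i(\lambda,\beta)>2\lambda\}<\infty.
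\end{aligned}$$

**Remark 3.1** Autin (2008a) writes the last supremum over $\lambda>0$. Since $\sigma$ blows up at $1$ and is undefined beyond, it has to be read as a condition on small $\lambda$, and the original proof treats it in this way. Replacing $1/2$ by any other number in $(0,1)$ gives the same space.

### 3.2 Main result

**Theorem 3.1** (Autin 2008a) *Let $1\le p<\infty$, $s>0$ and $m\ge4\sqrt{p+1}$, and let $\hat f_\mu$ be a monotone μ-thresholding rule. Assume that, for some $K>0$,*
$$u(4m\lambda)\le Ku(\lambda)\qquad\text{for all sufficiently small }\lambda>0.\tag{3.3}$$
*Then the following are equivalent:*

(i) $\displaystyle\sup_{0<\varepsilon<1/2}u(\lambda_\varepsilon)^{-2sp/(1+2s)}\,\mathbb E\|\hat f_\mu-f\|^p<\infty$;

(ii) $f\in\mathcal B^{s/(1+2s)}_{p,\infty}(u)\cap W_{\mu,u}\big(\frac p{1+2s},p\big)\cap W^*_{\mu,u}\big(\frac p{1+2s},p\big)$.

*Proof* We may assume $\|f\|<\infty$. Otherwise $\sum_{i\notin I_\lambda}w_i|\beta_i|^p=\infty$ for every $\lambda$, and both statements fail.

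For a set $A$ of indices, let
$$b(A)=\sum_{i\notin A}w_i|\beta_i|^p,\qquad n(A)=\sum_{i\in A}w_i .$$
The estimator that keeps exactly the coefficients in $A$ has loss
$$L(A)=b(A)+\varepsilon^p\sum_{i\in A}w_i|\xi_i|^p,\tag{3.4}$$
so $R_\varepsilon=\mathbb EL(\hat S)$. Define the deterministic sets
$$S_\lambda=\{i\in I_\lambda:\mu_i(\lambda,\beta)>2\lambda\},\qquad T_\lambda=\{i\in I_\lambda:\mu_i(\lambda,\beta)>\lambda/2\}.$$
The first two sums in Definition 3.1 add up to $b(T_\lambda)$, and the third is $n(S_\lambda)$. For the parameters in (ii), all three powers of $u$ equal $-q$. The three expressions are automatically bounded for $\lambda$ away from $0$. Hence (ii) says exactly that
$$b(T_\lambda)+\sigma(\lambda)^p\,n(S_\lambda)=O\big(u(\lambda)^q\big)\qquad(\lambda\to0).\tag{3.5}$$

From now on $\lambda=\lambda_\varepsilon$. Note that $\lambda\ge\varepsilon$, because $m\ge2$.

*Step 1: a chain of sets.* Let $G$ be the event $\{\max_{i\in I_\lambda}|y_i-\beta_i|\le\lambda/2\}$. The Gaussian bound $\mathbb P(|\xi_i|>t)\le2e^{-t^2/2}$ and (2.1) give
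$$\mathbb P(G^c)\le C\lambda^{-2}\varepsilon^{m^2/8}\le C\varepsilon^{m^2/8-2}\le C\varepsilon^{2p}.\tag{3.6}$$
On $G$ we have
$$\boxed{\,T_{4\lambda}\subset S_\lambda\subset\hat S\subset T_\lambda\subset S_{\lambda/4}\,}\tag{3.7}$$
The two inner inclusions hold because $|\mu_i(\lambda,y)-\mu_i(\lambda,\beta)|\le\lambda/2$ on $G$, by (2.2). The outer ones are deterministic. If $i\in T_{4\lambda}$, then $i\in I_\lambda$ and $\mu_i(\lambda,\beta)\ge\mu_i(4\lambda,\beta)>2\lambda$ by (2.3). This is the first inclusion, and the last is the same fact at $\lambda/4$.

*Step 2: a two-sided risk bound.* Let $\tilde S=\hat S$ on $G$ and $\tilde S=S_\lambda$ on $G^c$, so that (3.7) holds everywhere with $\tilde S$ in place of $\hat S$. Both $L(\hat S)$ and $L(\tilde S)$ lie between $0$ and
$$M=\|f\|^p+\varepsilon^p\sum_{i\in I_\lambda}w_i|\xi_i|^p .$$
By Minkowski's inequality and (2.1), $(\mathbb EM^2)^{1/2}\le\|f\|^p+C\varepsilon^p\lambda^{-p}\le C$. The Cauchy–Schwarz inequality and (3.6) then give
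$$|R_\varepsilon-\mathbb EL(\tilde S)|\le\mathbb E[M\mathbf 1_{G^c}]\le C\varepsilon^p.\tag{3.8}$$
In (3.4), the first term decreases with $A$ and the second increases. We bound each by means of (3.7), take expectations and use (3.8):
$$b(T_\lambda)+c_p\varepsilon^pn(S_\lambda)-C\varepsilon^p\ \le\ R_\varepsilon\ \le\ b(T_{4\lambda})+c_p\varepsilon^pn(S_{\lambda/4})+C\varepsilon^p.\tag{3.9}$$

*Step 3: conclusion.* By (3.1), $\varepsilon^p\le\varepsilon^q\le u(\lambda)^q$. By (3.2), $\sigma(\lambda)$ and $\sigma(\lambda/4)$ are both of exact order $\varepsilon$ as $\varepsilon\to0$.

(i) ⇒ (ii). The left side of (3.9) gives (3.5) along $\lambda=\lambda_\varepsilon$. This covers all small $\lambda>0$, since $\lambda_\varepsilon$ is continuous in $\varepsilon$ and tends to $0$.

(ii) ⇒ (i). Apply (3.5) at $4\lambda$ and at $\lambda/4$ to the right side of (3.9). Since $u$ is increasing and satisfies (3.3), we get, for $\varepsilon$ below some $\varepsilon_0>0$,
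$$R_\varepsilon\le Cu(4\lambda)^q\le Cu(\lambda)^q .$$
For $\varepsilon_0\le\varepsilon<1/2$, we have $R_\varepsilon\le\mathbb EM\le C$ and $u(\lambda_\varepsilon)\ge\varepsilon_0$. □

## 4 Application to the choice of the threshold constant

Apart from the condition $m\ge2$, the size of $m$ was used only in (3.6). This makes it easy to see how small $m$ can be.

### 4.1 On smaller constants

**Proposition 4.1** *Theorem 3.1 remains true when the assumption $m\ge4\sqrt{p+1}$ is replaced by $m>\sqrt{2q+4}$.*

*Proof* We still have $m\ge2$. Since $m^2/2-2>q$, we can choose $0<\delta\le1/2$ and $0<\theta<1$ with
$$\theta\big((1-\delta)^2m^2/2-2\big)\ge q .$$
With $\lambda=\lambda_\varepsilon$, now take $G=\{\max_{i\in I_\lambda}|y_i-\beta_i|\le(1-\delta)\lambda\}$. The union bound used in (3.6) gives $\mathbb P(G^c)^\theta\le C\varepsilon^q$.

On $G$, (2.2) still gives $S_\lambda\subset\hat S$. Moreover, every $i\in\hat S$ satisfies $\mu_i(2\delta\lambda,\beta)\ge\mu_i(\lambda,\beta)>\delta\lambda$. The chain therefore becomes
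$$T_{4\lambda}\subset S_\lambda\subset\hat S\subset T_{2\delta\lambda}\subset S_{\delta\lambda/2}.$$
Minkowski's inequality bounds each moment of $M$ uniformly in $\varepsilon$. Hölder's inequality thus gives $\mathbb E[M\mathbf 1_{G^c}]\le C\,\mathbb P(G^c)^\theta\le C\varepsilon^q$, and Step 2 yields
$$b(T_{2\delta\lambda})+c_p\varepsilon^pn(S_\lambda)-C\varepsilon^q\le R_\varepsilon\le b(T_{4\lambda})+c_p\varepsilon^pn(S_{\delta\lambda/2})+C\varepsilon^q .$$
For each fixed $c>0$, monotonicity of $u$ and finitely many applications of (3.3) show that $u(c\lambda)$ and $u(\lambda)$ have the same order as $\lambda\to0$. Together with (3.1) and (3.2), the left side shows that (i) implies (3.5). The right side shows that (3.5) implies the bound in (i) for small $\varepsilon$. The remaining $\varepsilon$ are handled as in Step 3. □

### 4.2 On the sharpness of the constant

**Proposition 4.2** *If $0<m<\sqrt{2q+4}$, there are a monotone rule and a function $u$ satisfying (3.1) and (3.3) for which $f=0$ satisfies* (ii) *but not* (i).

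*Proof* Take $u(\lambda)=2\lambda/m$ and $\mu_i(\lambda,x)=\max_{i'\in I_\lambda}|x_{i'}|$. Conditions (2.2), (2.3), (3.1) and (3.3) hold. For $f=0$, all sums in Definition 3.1 vanish, so (ii) holds.

Let $\varepsilon\to0$ and $\lambda=\lambda_\varepsilon=\varepsilon^{1+o(1)}$. The level $j_\lambda-1$ alone shows that both bounds in (2.1) are of the exact order. Thus
$$N:=\#I_\lambda-1=\varepsilon^{-2+o(1)},\qquad \varepsilon^pn(I_\lambda)=\varepsilon^{o(1)}.$$
Since $\log\mathbb P(|\xi_i|>t)\sim-t^2/2$ as $t\to\infty$, we also have $\rho:=\mathbb P(\varepsilon|\xi_i|>\lambda)=\varepsilon^{m^2/2+o(1)}$.

An index $i\in I_\lambda$ is kept as soon as one of the $N$ other coefficients exceeds $\lambda$ in absolute value. That event is independent of $\xi_i$, and its probability is
$$1-(1-\rho)^N\ge1-e^{-N\rho}\ge\tfrac12\min(1,N\rho).$$
Hence
$$R_\varepsilon\ge\tfrac12c_p\,\varepsilon^pn(I_\lambda)\min(1,N\rho)=\varepsilon^{\max(0,\,m^2/2-2)+o(1)} .$$
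As $\max(0,m^2/2-2)<q$ and $u(\lambda_\varepsilon)^q=\varepsilon^{q+o(1)}$, statement (i) fails. □

When $s$ ranges over $(0,\infty)$, the exponent $q$ ranges over $(0,p)$. The two propositions therefore give the following.

**Corollary 4.1** *Fix $1\le p<\infty$. The equivalence of* (i) *and* (ii) *holds for all $s>0$, all monotone rules and all $u$ as in Theorem 3.1 if and only if $m\ge\sqrt{2p+4}$.*

For the quadratic risk, the constant $4\sqrt3$ is thus replaced by $2\sqrt2$. This optimality concerns the class as a whole, and a particular rule may allow a smaller constant.
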